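# WHEN ONE BIASED SAMPLE CAN REPLACE ANOTHER

Claude

*Autonomous unpublished manuscript*

Richardson, Kazempour, and Bhattacharyya (1991), following Cox (1969), compared length biased with unweighted sampling of fibres by computing the errors of particular estimators. The comparison is made here for all decision problems with bounded loss at once, and for any two known weight functions. The weights may vanish, be unbounded, and change with the sample size. It is assumed that the log density of the population, relative to a known distribution on $[0,1]^d$, lies in a Hölder ball of order $\beta$, and that the scheme to be replaced does not concentrate at points. The sample which replaces it may be enlarged by an arbitrarily small fraction.

It is shown that, when $\beta\le1$ or $\beta>d/2$, one sample can asymptotically replace the other if and only if it can do so in tests between two simple hypotheses. An equivalent condition is that it have at least as much Fisher information in every smooth direction, up to a uniformly vanishing error. This covers every $\beta$ in dimensions one and two. For $1<\beta<d/2$ the assertion is false, even if the sample is enlarged by any fixed factor. For Gaussian regression designs the corresponding criterion holds for every $\beta$ and $d$. An explicit form is given for replacing an unweighted sample when the known distribution has a regular density.

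KEYWORDS: Length biased sampling, weighted distribution, comparison of experiments, deficiency, Fisher information, Hölder class.

## 1. INTRODUCTION

Let $F$ denote the distribution of fibre length, or of a vector of $d$ measurements. Sampling with weight $w\ge0$ produces observations from $w\,dF/\mu$, where $\mu=\int w\,dF$. The choices $w=1$ and $w(x)=x$ give *unweighted* and *length biased* sampling. Cox (1969) compared these two schemes for estimating $\mu$ and $F(x)$. Richardson, Kazempour, and Bhattacharyya (1991) did so for the density $f(x)$. Their length biased estimator has the smaller asymptotic variance when $x>\mu$. It has the smaller optimal mean square error when $(\mu/x)^3|g''(x)/f''(x)|<1$, where $g$ is the length biased density.

Such conclusions depend on the estimator and on the loss. The estimator of Jones (1991), for instance, has a different bias. Efromovich (2004) removed the dependence on the estimator by finding the ratio of sample sizes which equates the minimax risks. His result concerns integrated square error and weights bounded away from zero and infinity. The question behind these studies is one about the schemes themselves: when are $n$ observations taken with one weight as good as $m$ taken with another, whatever the purpose?

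Bayarri and DeGroot (1987) studied this question in parametric selection models by means of three orderings. These are sufficiency, pairwise sufficiency and Fisher information, and in general they differ. The first is the one of interest, while the last is the one that can be computed. They agree for linear normal experiments with unrestricted parameter and known variance (Hansen and Torgersen, 1974).

The main result here, Theorem 2.1, is that the asymptotic forms of the three orderings agree for arbitrary weights over a Hölder class on $[0,1]^d$, provided that $\beta\le1$ or $\beta>d/2$. A factor $1+\varepsilon$ in sample size is allowed, and the scheme to be replaced must not concentrate at points. Theorem 2.2 shows that the agreement fails throughout the range $1<\beta<d/2$. Only the case $\beta=d/2$, $d\ge3$, is left undecided. Section 4 converts the criterion into a condition on local averages of $w$. As an illustration, if $\log f$ lies in a Hölder ball of order two on $[0,1]$, then $n$ length biased observations can replace $m$ unweighted ones exactly when $n/m^{6/5}\to\infty$.

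The closest nonparametric results compare a particular scheme with white noise. Brown and Low (1996) and Reiß (2008) treat regression with regular or random designs. Nussbaum (1996) and Ray and Schmidt-Hieber (2018) treat densities on an interval. Axelrod et al. (2022) compare two sample sizes under one scheme. A necessary and sufficient condition for two arbitrary schemes, which may be mutually singular, appears to be new. The principal tool is Lemma 3.1, which approximates the squared length of a vector valued Hölder function by a bounded number of squares. It also settles the comparison of arbitrary Gaussian regression designs, with the same factor $1+\varepsilon$, for every $\beta$ and $d$.

## 2. COMPARISON OF TWO SCHEMES

### NOTATION

Let $\Omega=[0,1]^d$ and $\beta>0$, and let $k$ be the largest integer less than $\beta$. For $u:\Omega\to R^p$, the norm $\|u\|_\beta$ is the least constant bounding $|\partial^ju(x)|$ for all multi-indices $|j|\le k$, and bounding $|\partial^ju(x)-\partial^ju(y)|/|x-y|^{\beta-k}$ for $|j|=k$. The real functions with $\|u\|_\beta\le1$ form a set $\mathcal H$, which is compact in the uniform norm. Unless stated otherwise, polynomials have degree at most $k$, and $D$ is the dimension of the space they form. The integral of $u$ with respect to a measure $W$ is written $W(u)$.

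The population is $dF_\theta\propto e^\theta dF_0$, where $F_0$ is known and $\theta\in\Theta=L\mathcal H$ for a fixed $L>0$. A weight $w$ enters only through the probability measure $W\propto wF_0$. Accordingly, a *scheme* is any probability measure $W$ on $\Omega$. Put $W_\theta=e^\theta W/W(e^\theta)$, and let $\mathcal E(n,W)$ be the experiment of $n$ independent observations from $W_\theta$. For a finite measure $W$, let $\mathcal P(W)$ be the experiment of a Poisson process with intensity $e^\theta W$.

The deficiency of Le Cam (1964) of $\mathcal E=(P_\theta)$ relative to $\mathcal F=(Q_\theta)$ is

$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV},$$

where $K$ ranges over Markov kernels. For any loss with values in $[0,1]$, each risk function in $\mathcal F$ can be matched in $\mathcal E$ to within $\delta$. Let $\delta_2$ be the supremum of the deficiencies obtained by restricting $\theta$ to two points. It measures the loss in tests between simple hypotheses. For finite measures $W$ and $V$, define

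$$\Delta(W,V)=\sup_{u\in\mathcal H}\{V(u^2)-W(u^2)\}.\tag{2.1}$$

Constants $C$ depend only on $\beta$, $d$, $L$ and any displayed subscript.

*Assumptions*

A: The sample sizes $n,m$ and the schemes $W,V$ vary along a sequence, whose index is suppressed, and $n,m\to\infty$.

B: $\lim_{r\to0}\limsup\,\sup_xV\{y:|y-x|\le r\}=0$, the upper limit being taken along the sequence.

Condition B holds whenever $V$ is fixed and has no atoms. Nothing is required of $W$. Write $n_\varepsilon=\lceil(1+\varepsilon)n\rceil$ and $\kappa=\max_{\theta\in\Theta}W(e^\theta)/V(e^\theta)$, so that $1\le\kappa\le e^{2L}$. Note that $\operatorname{var}_{W_\theta}u$ is the Fisher information of one observation at $s=0$ in the submodel $\theta+su$.

REMARK 2.1. Theorem 3.2 below shows that, if $\beta\le1$ or $\beta>d/2$, there is an $a>0$ such that, for all finite measures $W,V$ and all $\varepsilon>0$,

$$\delta(\mathcal P((1+\varepsilon)W),\mathcal P(V))\le C_\varepsilon\Delta(W,V)^a.\tag{2.2}$$

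Its proof does not depend on the results of this section.

**THEOREM 2.1.** Suppose that A and B hold. Consider the following statements, each of which is required for every $\varepsilon>0$:

(i) $\delta(\mathcal E(n_\varepsilon,W),\mathcal E(m,V))\to0$;

(ii) $\delta_2(\mathcal E(n_\varepsilon,W),\mathcal E(m,V))\to0$;

(iii) $\sup_{\theta\in\Theta,\,u\in\mathcal H}\{m\operatorname{var}_{V_\theta}u-n_\varepsilon\operatorname{var}_{W_\theta}u\}\to0$;

(iv) $\Delta(n_\varepsilon W,\kappa mV)\to0$.

For every $\beta$ and $d$, statements (ii), (iii) and (iv) are equivalent and follow from (i). If $\beta\le1$ or $\beta>d/2$, then all four are equivalent.

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* The affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$ is not decreased by a kernel and is uniformly continuous in total variation. Hence (ii) gives, uniformly in $\theta,\theta'\in\Theta$,

$$\rho(W_\theta,W_{\theta'})^{n_\varepsilon}\le\rho(V_\theta,V_{\theta'})^m+o(1).\tag{2.3}$$

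Suppose that (iii) fails. Then there are fixed $\lambda>1$ and $c>0$ and, along a subsequence, functions $\theta,u$ with $m\operatorname{var}_{V_\theta}u\ge\lambda n\operatorname{var}_{W_\theta}u+c$. Multiplying $\theta$ by $1-s$ changes each variance by a factor of at most $e^{2sL}$. After decreasing $\lambda$ and $c$, it may therefore be assumed that $\|\theta\|_\beta\le(1-s)L$ for a fixed $s>0$. Scale $u$ down so that $m\operatorname{var}_{V_\theta}u=c$. Then $n\operatorname{var}_{W_\theta}u\le c/\lambda$.

For small fixed $\tau>0$ the function $\theta'=\theta+2\log(1+\tau u)$ belongs to $\Theta$, and

$$\rho(V_\theta,V_{\theta'})^{-2}=1+\frac{\tau^2\operatorname{var}_{V_\theta}u}{(1+\tau V_\theta(u))^2}.$$

The same identity holds for $W$. Passing to the limit in (2.3) gives $\lambda(1-\tau)^2\le(1+\varepsilon)(1+\tau)^2$, which is false for small $\varepsilon$ and $\tau$.

*(iii) implies (iv).* Let $\theta$ attain $\kappa$, and let $\varepsilon<1$. By B there is a fixed finite family of smooth functions $\chi_l$ with $\sum\chi_l^2=1$ such that eventually $V_\theta(\operatorname{supp}\chi_l)\le\varepsilon$ for each $l$. For $u\in\mathcal H$, the functions $u_l=e^{-\theta/2}\chi_lu$ have bounded norms. The Schwarz inequality gives $\operatorname{var}_{V_\theta}u_l\ge(1-\varepsilon)V_\theta(u_l^2)$. Apply (iii) to each $u_l$ and add. Uniformly in $u$,

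$$(1-\varepsilon)mV(u^2)/V(e^\theta)\le n_\varepsilon W(u^2)/W(e^\theta)+o(1).$$

Since $\varepsilon$ is arbitrary, (iv) follows.

*(iv) implies (i) when $\beta\le1$ or $\beta>d/2$.* Put $\lambda=(1+\varepsilon)^{1/4}$ and $\theta^*=\theta-\log W(e^\theta)$, so that $\|\theta^*\|_\beta\le2L$. By (iv), $\Delta(\lambda^2nW,\lambda\kappa mV)\to0$.

Retain a Poisson number, with mean $\lambda^3n$, of the $n_\varepsilon$ observations. This is possible with probability tending to one, and it gives a Poisson process with intensity $\lambda^3ne^{\theta^*}W$. By (2.2), with $2L$ in place of $L$, the process can be converted with vanishing error into one with intensity $\lambda\kappa me^{\theta^*}V$. This intensity is a multiple of $V_\theta$ and has mass at least $\lambda m$. With probability tending to one, uniformly in $\theta$, there are at least $m$ points. A random selection of $m$ of them is the required sample.

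*(iv) implies (ii) for all $\beta$ and $d$.* Only the use of (2.2) in the last argument needs to be changed. Given $\theta_0$ and $\theta_1$, the function $g=(\theta_1^*-\theta_0^*+4L)/(8L)$ maps $\Omega$ into $[0,1]$. The image of either Poisson process under $g$ is sufficient for this pair of parameters.

Let $W'$ and $V'$ be the images under $g$ of $\lambda^2ne^{\theta_0^*}W$ and $\lambda\kappa me^{\theta_0^*}V$. The image processes form the experiments $\mathcal P(\lambda W')$ and $\mathcal P(V')$ on $[0,1]$, with the two parameters $0$ and $s\mapsto8Ls-4L$. If $\|u\|_{k+1}\le1$ on $[0,1]$, then $\|e^{\theta_0^*/2}(u\circ g)\|_\beta\le C$. Hence $\Delta(W',V')$, computed with smoothness $k+1$, tends to zero uniformly in the pair. Now (2.2) applies in dimension one. □

The restriction on $\beta$ cannot be removed. The proof uses a problem of guessing many signs, a device employed by Brown and Zhang (1998).

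**THEOREM 2.2.** Suppose that $1<\beta<d/2$. There are schemes depending on $n$ and satisfying A and B, with $m=n$, for which (ii)–(iv) hold but

$$\delta(\mathcal E(\lceil Rn\rceil,W),\mathcal E(n,V))\to1\quad\text{for every fixed }R>0.$$

*Proof.* Let $q=\lfloor n^{1/d}\rfloor$, and divide $\Omega$ into $M=q^d$ equal cubes with centres $z$. Put $h=n^{-1/(2\beta)}/\log n$, so that $hq\to0$. Let $\sigma$ be the uniform distribution on $[-1,1]$, and let $\sigma'$ be its Gauss quadrature rule with $k+1$ nodes. The measure $\sigma'$ is symmetric, is supported in $[-t_0,t_0]$ for some $t_0<1$, and has the same moments as $\sigma$ through order $2k$.

Let $V$ be the law of $z+hTe_1$, where $z$ is a random centre, $e_1$ is the first coordinate vector, and $T$ has law $\sigma$ independently of $z$. Define $W$ in the same way from $\sigma'$. Then B holds and $\kappa\to1$. On each segment, a function $u\in\mathcal H$ is within $Ch^\beta$ of a polynomial, whose square has the same integral under $\sigma$ and $\sigma'$. Thus

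$$V(u^2)\le(1+\varepsilon/2)W(u^2)+C_\varepsilon h^{2\beta}.$$

Since $nh^{2\beta}\to0$, statement (iv) holds, and with it (ii) and (iii).

Take a smooth $\phi$ supported in $(-1/2,1/2)^d$ and equal to $x_1$ near the origin. Give $\theta$ the prior

$$\theta(x)=cq^{-\beta}\sum_zs_z\phi(q(x-z)),$$

where the $s_z$ are independent fair signs and $c>0$ is small enough that $\theta\in\Theta$. On the segment through $z$ one has $\theta=bs_zT$, with $b=cq^{1-\beta}h\to0$. Moreover,

$$Mb^2\asymp n^{(\beta-1)(1/\beta-2/d)}/\log^2n\to\infty.$$

Let $S_z$ be the sum of the values of $T$ observed on that segment. By symmetry, the normalizing constants do not depend on the signs. In either experiment the signs are therefore independent given the data, with means $\tanh(bS_z)$.

The $S_z$ are exchangeable and have bounded moments of every order. Any two converge in law to independent copies of a compound Poisson variable. Call this variable $S$ under $V$ and $S'$ under $W$; the jump measures are $\sigma$ and $R\sigma'$. Since $t_0<1$, one has $E\cosh\lambda S>E\cosh\lambda S'$ for large $\lambda$. The identity

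$$\cosh\lambda s=1+\int_0^\infty\lambda^2\cosh(\lambda x)(|s|-x)_+\,dx$$

then provides an $x\ge0$ such that $g=E(|S|-x)_+$ exceeds $g'=E(|S'|-x)_+$.

Consider choosing $y_z\in\{-1,0,1\}$ for every $z$, with gain

$$G=(bM)^{-1}\sum_z(s_zy_z-bx|y_z|).$$

Given the data and the choice, $G$ has variance at most $1/(Mb^2)\to0$ and mean at most $M^{-1}\sum(|S_z|-x)_+$. By Chebyshev's inequality, this average converges in probability to $g'$ under $W$ and to $g$ under $V$. The choice $y_z=\operatorname{sign}(S_z)1\{|S_z|>x\}$ attains the bound on the mean to within $b^2M^{-1}\sum|S_z|^3=o_P(1)$.

Hence the event $G>(g+g')/2$ has probability tending to one for a rule based on $V$, and to zero uniformly over rules based on $W$. The deficiency is at least the difference of these probabilities. □

## 3. ORDER OF THE DEFICIENCY

In this section $W$ and $V$ are arbitrary finite measures and, without loss, $0<\varepsilon<1$. The quantity $\Delta$ tests one function at a time, whereas a kernel must serve all functions together. The first lemma connects the two. Localizing squares by a partition of unity is familiar from Fefferman and Phong (1978). The point here is that no constant depends on $p$.

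**LEMMA 3.1.** Let $u:\Omega\to R^p$ satisfy $\|u\|_\beta\le1$. There are at most $C_\varepsilon$ real functions $v_l$, each with $\|v_l\|_\beta\le C_\varepsilon$, such that

$$(1-\varepsilon)|u|^2\le\sum_lv_l^2\le(1+\varepsilon)|u|^2\quad\text{on }\Omega.$$

*Proof.* Let $h_i=2^{-i}$. Put $M_0=0$ and, for $i\ge1$,

$$M_i(x)=\sum_{|j|\le k}h_i^{2(|j|-\beta)}\,\partial^ju(x)\,\partial^ju(x)^T.$$

For $i\ge0$ define $R_i=(I+M_i)^{-1}$ and $K_i=R_i-R_{i+1}$. In the ordering of symmetric matrices,

$$4^{\beta-k}M_i\le M_{i+1}\le4^\beta M_i,\qquad i\ge1.\tag{3.1}$$

Thus $0\le K_i\le R_i\le I$. The matrices $M_i(x)$, $i\ge1$, have a common range, which contains $u(x)$ and has dimension at most $D$. Each $K_i(x)$ vanishes on the orthogonal complement of this range, and $\sum_iK_i(x)$ is the projection onto the range. Consequently,

$$|u(x)|^2=\sum_{i\ge0}u(x)^TK_i(x)u(x).\tag{3.2}$$

Let $\lambda_{il}$ be the $l$th largest positive eigenvalue of $M_i(x)$. By (3.1), it grows at least geometrically in $i$, and

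$$\operatorname{tr}K_i(x)=\sum_l\Big(\frac1{1+\lambda_{il}}-\frac1{1+\lambda_{i+1,l}}\Big)\le4^\beta\sum_l\min(\lambda_{il},\lambda_{il}^{-1}),\qquad i\ge1.$$

It follows that, in operator norm and with $C_0$ depending only on $\beta$ and $d$,

$$\sum_{i\ge0}\|K_i(x)\|^{1/2}\le C_0.\tag{3.3}$$

For $i\ge1$, the number $z^TR_i(x)^{-1}z$ is the squared length of the vector formed by $z$ and the quantities $h_i^{|j|-\beta}z^T\partial^ju(x)$. If $x$ moves a distance at most $2\eta h_i$, with $\eta<1/2$, Taylor's formula shows that this vector changes by at most $C\eta^{\beta-k}$ times its length. For small $\eta$, therefore, $R_i$ changes by at most $C\eta^{\beta-k}$ in norm. Put $\tau=(\varepsilon/(3C_0))^2$, and fix $\eta$ so small that, for all $i\ge0$,

$$\|K_i(x)-K_i(y)\|\le\tau\quad\text{when }|x-y|\le\eta h_i.\tag{3.4}$$

For each $i$, cover $\Omega$ with bounded overlap by open balls of radius $\eta h_i$ centred at points $y\in\Omega$. Choose smooth functions $\phi_{iy}$ supported in these balls, with $\sum_y\phi_{iy}^2=1$ on $\Omega$ and $|\partial^j\phi_{iy}|\le C_\varepsilon h_i^{-|j|}$ for $|j|\le k+1$. Call a ball *active* if $\|K_i(y)\|>2\tau$. For each active ball set

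$$v_{iy}(x)=\phi_{iy}(x)K_i(y)^{1/2}u(x).$$

Let $\tilde K_i(x)$ be the sum of $\phi_{iy}(x)^2K_i(y)$ over the active balls of level $i$. By (3.4), $\|\tilde K_i(x)-K_i(x)\|\le3\tau$, and $\tilde K_i(x)=0$ if $\|K_i(x)\|\le\tau$. In either case the difference has norm at most $3(\tau\|K_i(x)\|)^{1/2}$. Now (3.2) and (3.3) give

$$\Big|\sum_{\text{active}}|v_{iy}(x)|^2-|u(x)|^2\Big|\le\varepsilon|u(x)|^2.$$

Since $K_i\le R_i$, one has $|K_i(y)^{1/2}\partial^ju(y)|\le h_i^{\beta-|j|}$ for $|j|\le k$; when $i=0$ this follows from $\|u\|_\beta\le1$. Also $\|K_i(y)^{1/2}u\|_\beta\le1$. The formulas of Taylor and Leibniz yield $\|v_{iy}\|_\beta\le C_\varepsilon$. Taking orthonormal coordinates in the range of $K_i(y)$, regard $v_{iy}$ as having values in $R^D$.

It remains to collect these functions into boundedly many. If $x$ lies in an active ball of level $i$, then $\|K_i(x)\|>\tau$. By (3.3), each point of $\Omega$ lies in at most $C_\varepsilon$ active balls. Given an active ball of radius $r$, any active ball of radius at least $r$ which meets it in $\Omega$ covers a part of $\Omega$, of volume at least $r^d/C$, within distance $3r$ of its centre. There are consequently at most $C_\varepsilon$ such balls.

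Proceeding in order of decreasing radius, one can thus divide the active balls into at most $C_\varepsilon$ classes, each consisting of balls disjoint in $\Omega$. A finite sum of the $v_{iy}$ from one class has norm at most twice the largest norm of a term. By compactness of $\mathcal H$, the coordinates of the full sum obey the same bound. These coordinates, taken over all classes, are the required functions. □

**THEOREM 3.1.** For every $\beta$ and $d$ there is a linear operator $T:L^2((1+\varepsilon)W)\to L^2(V)$, of norm at most one, such that

$$V((Tu-u)^2)\le C_\varepsilon\Delta(W,V)\quad\text{for all }u\in\mathcal H.$$

*Proof.* Write $W'=(1+\varepsilon)W$. Use Lemma 3.1 with $\varepsilon/3$ and apply (2.1) to each $v_l$. This shows that every vector valued $u$ with $\|u\|_\beta\le1$ satisfies

$$V(|u|^2)-W'(|u|^2)\le C_\varepsilon\Delta(W,V).\tag{3.5}$$

The contractions form a convex set which is compact in the weak operator topology. On this set, $V((Tu-u)^2)$ is convex and lower semicontinuous. By the minimax theorem and compactness, it suffices to find, for given $u_1,\dots,u_p\in\mathcal H$ and probabilities $\pi_1,\dots,\pi_p$, a contraction for which $\sum\pi_iV((Tu_i-u_i)^2)$ obeys the bound.

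Let $u=(\sqrt{\pi_i}\,u_i)_i$, so that $\|u\|_\beta\le1$. Let $A$ be the positive part of the matrix $V(uu^T)-W'(uu^T)$, and let $P$ be the projection onto the range of $A$. Applying (3.5) to $Pu$ gives $\operatorname{tr}A\le C_\varepsilon\Delta(W,V)$. For $z\in R^p$,

$$V((z^Tu)^2)\le W'((z^Tu)^2)+|A^{1/2}z|^2.$$

Hence $(z^Tu,A^{1/2}z)\mapsto z^Tu$ is a well defined contraction $S$ from a subspace of $L^2(W')\oplus R^p$ into $L^2(V)$. Extend it by zero on the orthogonal complement, and put $Tg=S(g,0)$. Then

$$\sum_i\pi_iV((Tu_i-u_i)^2)=\sum_i\|S(0,A^{1/2}e_i)\|^2\le\operatorname{tr}A.\qquad\square$$

Let $\mathcal G(W)$ be the experiment of observing $Y(g)=W(ug)+Z(g)$ for $g\in L^2(W)$. Here $u$ is the unknown signal and $Z$ is white noise on $L^2(W)$, that is, a centred Gaussian process with covariance $W(gg')$. When $W$ counts the points of a design, this is regression with standard normal errors.

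**COROLLARY 3.1.** Let the signal range over $R\mathcal H$, where $R>0$ is fixed. For every $\beta$ and $d$,

$$\delta(\mathcal G((1+\varepsilon)W),\mathcal G(V))\le C_\varepsilon R\,\Delta(W,V)^{1/2}.$$

Along any sequence of pairs $W,V$, this deficiency tends to zero for every $\varepsilon$ if and only if $\Delta((1+\varepsilon)W,V)\to0$ for every $\varepsilon$.

*Proof.* With an independent white noise $Z'$ on $L^2(V)$, form $Y(T^*g)+Z'((I-TT^*)^{1/2}g)$. This is an observation from $\mathcal G(V)$ with signal $Tu$. Its law is within $V((Tu-u)^2)^{1/2}$ of the required law, which proves the bound and the sufficiency.

Conversely, suppose that $V(u^2)\ge\lambda W(u^2)+c$ along a subsequence, with $\lambda>1$ and $c>0$ fixed and $u\in R\mathcal H$. Scale $u$ down so that $V(u^2)=c$. The test of $0$ against $u$ keeps the deficiency away from zero whenever $1+\varepsilon<\lambda$. □

From now on the signal in $\mathcal G$ is $2e^{\theta/2}$. By sufficiency, $\mathcal P(W+V)$ is equivalent to the product $\mathcal P(W)\otimes\mathcal P(V)$, and likewise for $\mathcal G$. For fixed measures, the laws in these experiments are continuous in total variation on the compact set $\Theta$. It is therefore enough to bound deficiencies uniformly over finite subsets. In the rest of this section and in the Appendix, $\Theta$ denotes such a subset.

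The next lemma is proved in the Appendix.

**LEMMA 3.2.** Suppose that $\beta>d/2$. There is an $a_0>0$, depending only on $\beta$ and $d$, such that the following holds whenever $h$ is a sufficiently small power of $1/2$. Let $U$ be a finite measure. Let $\mathcal A$ be an experiment with an estimator $\hat\theta\in\Theta$ such that, for each $\theta$, with probability at least $1-h$,

$$|\hat\theta-\theta|\le h^\beta\quad U\text{-almost everywhere}.$$

Then both deficiencies between $\mathcal A\otimes\mathcal P(U)$ and $\mathcal A\otimes\mathcal G(U)$ are at most $Ch^{a_0}$.

**THEOREM 3.2.** If $\beta\le1$, then $\delta(\mathcal P(W),\mathcal P(V))\le C\Delta(W,V)^{1/2}$. If $\beta>\max(1,d/2)$, then (2.2) holds with an $a>0$ depending only on $\beta$ and $d$.

*Proof.* Write $\Delta=\Delta(W,V)$, and suppose first that $\beta\le1$. Adjoin a point $*$ to $\Omega$, and give it mass $W(\Omega)$ under $V$ and mass $V(\Omega)$ under $W$. Couple the two enlarged measures, using the variable $x$ for $V$ and $y$ for $W$. Let the cost be $|x-y|^{2\beta}$ on $\Omega\times\Omega$, one when $x\in\Omega$ and $y=*$, and zero when $x=*$.

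Apply Kantorovich duality (Villani, 2009, Theorem 5.10), and subtract from each dual function the value of the other at $*$. The least cost is then seen to be at most the supremum of $V(\phi)-W(\psi)$ over continuous functions on $\Omega$ with

$$\phi\le1,\qquad\psi\ge0,\qquad\phi(x)\le\psi(y)+|x-y|^{2\beta}.$$

For such a pair, $u(x)=\min\{1,\inf_y(\psi(y)^{1/2}+|x-y|^\beta)\}$ belongs to $\mathcal H$ and satisfies $\phi\le u^2\le\psi$. The least cost is thus at most $\Delta$. Hence there is a measure $\pi$ on $\Omega\times\Omega$, with marginals $\pi_1\le V$ and $\pi_2\le W$, such that

$$\int|x-y|^{2\beta}d\pi+(V-\pi_1)(\Omega)\le\Delta.$$

Thin the observed process to intensity $e^\theta\pi_2$, and move each point $y$ to a point $x$ drawn from $\pi(dx\mid y)$. Add an independent Poisson process with intensity $V-\pi_1$. The result would be exact if the intensities $e^{\theta(y)}\pi$ and $V-\pi_1$ were $e^{\theta(x)}\pi$ and $e^\theta(V-\pi_1)$. By the Hellinger bound for Poisson processes, the squared total variation error is at most

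$$\int(e^{\theta(x)/2}-e^{\theta(y)/2})^2d\pi+\int(e^{\theta/2}-1)^2d(V-\pi_1)\le C\Delta.$$

Now suppose that $\beta>\max(1,d/2)$. Let $h$ be a power of $1/2$, small in terms of $\varepsilon$, and put $r=1/\lceil h^{-2\beta}\rceil$. Assume for the moment that

$$\Delta\le r^{1+2\beta(2d+5)}.\tag{3.6}$$

Divide $\Omega$ into cubes of side $r$, and call a cube $Q$ *heavy* if $W(Q)\ge r^{-d-3}$. Choose smooth $\phi,\psi$ with $\phi^2+\psi^2=1$ and norms at most $Cr^{-\beta}$, such that $\psi=0$ on the heavy cubes and $\phi=0$ at distance more than $r$ from them. Applying (2.1) to $\phi u$ and $\psi u$ shows that $\Delta(\phi^2W,\phi^2V)$ and $\Delta(\psi^2W,\psi^2V)$ are both at most $\Delta'=Cr^{-2\beta}\Delta\le Cr$. The experiment $\mathcal P((1+2\varepsilon)W)$ yields the three independent experiments

$$\mathcal A=\mathcal P(\varepsilon W),\qquad\mathcal P((1+\varepsilon)\phi^2W),\qquad\mathcal P(\psi^2W).$$

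Consider the third. The masses of $\psi^2W$ and $\psi^2V$ are at most $r^{-2d-3}+\Delta'$. By smoothing, any function in the unit ball of order one is uniformly within $s$ of a function bounded by one whose norm of order $\beta$ is at most $Cs^{-\beta}$. Take $s=r^{2d+4}$. For this pair of measures and smoothness one, the quantity (2.1) is at most

$$4s(r^{-2d-3}+\Delta')+Cs^{-2\beta}\Delta'\le Cr.$$

The first part of the theorem converts $\mathcal P(\psi^2W)$ into $\mathcal P(\psi^2V)$ with error at most $Cr^{1/2}$.

By Chebyshev's inequality, the counts in $\mathcal A$ estimate the $W$-averages of $e^\theta$ on all heavy cubes to within $r$, except with probability at most $Cr/\varepsilon\le h$. Choose $\hat\theta\in\Theta$ whose averages agree with these estimates to within $r$, and choose it arbitrarily if there is none. The members of $\Theta$ are uniformly Lipschitz. Outside the exceptional event, therefore, $|\hat\theta-\theta|\le Cr\le h^\beta$ wherever $\phi\ne0$. Lemma 3.2, Corollary 3.1 and Lemma 3.2 again permit the conversions

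$$\mathcal A\otimes\mathcal P((1+\varepsilon)\phi^2W)\to\mathcal A\otimes\mathcal G((1+\varepsilon)\phi^2W)\to\mathcal A\otimes\mathcal G(\phi^2V)\to\mathcal A\otimes\mathcal P(\phi^2V).$$

Superposing the two resulting processes gives

$$\delta(\mathcal P((1+2\varepsilon)W),\mathcal P(V))\le C_\varepsilon(h^{a_0}+r^{1/2}).$$

If $\Delta$ is small and positive, take the least $h$ satisfying (3.6); it is bounded by a constant times a positive power of $\Delta$. If $\Delta=0$, let $h\to0$. For the remaining values of $\Delta$, the bound is trivial once $C_\varepsilon$ is large. Replacing $\varepsilon$ by $\varepsilon/2$ gives (2.2). □

## 4. WEIGHTED AND UNWEIGHTED SAMPLES

Let us return to the original comparison, in which $V=F_0$ and $W=wF_0/F_0(w)$. The weight may vary along the sequence and is subject only to $w\ge0$ and $0<F_0(w)<\infty$. The dyadic cubes of each side length are taken to partition $\Omega$, and $h_Q$ denotes the side of $Q$. Constants may now depend on $F_0$.

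*Assumption*

C: $F_0$ has a density $f_0$, and there is a constant $C_1$ such that, for each dyadic cube $Q\ne\Omega$, one has $f_0\le C_1F_0(Q)/h_Q^d$ on the parent of $Q$.

Condition C implies B. It holds for densities bounded away from zero and infinity, and for gamma densities of shape $\alpha\ge1$ restricted to $[0,1]$.

Let $\bar\mu=\max_\theta F_\theta(w)$. Let $r_t(x)$ be the side of the largest dyadic cube containing $x$ on which the $F_0$-average of $w$ is less than $t$, with $r_t(x)=0$ if there is none. Put

$$S(t)=\int r_t(x)^{2\beta}\,dF_0(x).$$

**THEOREM 4.1.** Suppose that A and C hold, and that $\beta\le1$ or $\beta>d/2$. Then the weighted sample can replace the unweighted one, in the sense of Theorem 2.1(i), if and only if

$$m\,S((1-\varepsilon)\bar\mu m/n)\to0\quad\text{for every }\varepsilon\in(0,1).$$

*Proof.* Since $\bar\mu=\kappa F_0(w)$, the quantity in (iv) equals $\kappa m\Delta(wF_0/t,F_0)$ with $t=\bar\mu m/n_\varepsilon$. As $S$ is nondecreasing, it suffices to prove that, for all $w$ and $t>0$,

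$$C_\varepsilon^{-1}S((1-\varepsilon)t)\le\Delta(wF_0/t,F_0)\le C_\varepsilon S((1+\varepsilon)t).\tag{4.1}$$

For the lower bound, consider the maximal dyadic cubes $Q$ on which the average of $w$ is below $(1-\varepsilon)t$. By C, rescaled copies $\phi_Q$ of one smooth function can be supported inside these cubes, with $0\le\phi_Q\le1$ and $F_0(\phi_Q^2)\ge(1-\varepsilon/2)F_0(Q)$. The function $u=\sum h_Q^\beta\phi_Q$ has norm at most $C_\varepsilon$, and

$$F_0(u^2)-F_0(wu^2)/t\ge(\varepsilon/2)S((1-\varepsilon)t).$$

For the upper bound, put $t'=(1+\varepsilon)t$. If $F_0(w)<t'$, then $S(t')=1$ and the bound is trivial. Otherwise take the parents of the maximal cubes with average below $t'$, and retain the maximal ones among these parents. The resulting cubes $R$ are disjoint, and the average of $w$ on each is at least $t'$. Outside their union, $w\ge t'$ almost everywhere by martingale convergence. Condition C gives $\sum_RF_0(R)h_R^{2\beta}\le CS(t')$.

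Let $u\in\mathcal H$. Replacing $|u|$ on each $R$ by its infimum there, and using the triangle inequality, yields

$$F_0(u^2)^{1/2}\le\{F_0(wu^2)/t'\}^{1/2}+\Big\{\sum_RF_0(R)(\operatorname{osc}_Ru)^2\Big\}^{1/2},\tag{4.2}$$

where osc denotes oscillation.

The proportion of a cube on which a polynomial is smaller in modulus than $c$ times its maximum modulus tends to zero with $c$, uniformly over polynomials. By C, the maximum of $|P|$ on a dyadic cube is therefore bounded by a constant times its $F_0$-average. Let $A$ be a power of two, and approximate $u$ by a Taylor polynomial on the ancestor of $R$ with side $Ah_R$. This gives

$$\operatorname{osc}_Ru\le CA^{-1}\inf_Ru^*+C(Ah_R)^\beta,$$

where $u^*$ is the dyadic maximal function of $|u|$ under $F_0$. If there is no such ancestor, then $Ah_R>1$ and the inequality is trivial. By Doob's inequality, the last term of (4.2) is at most $CA^{-1}F_0(u^2)^{1/2}+C_AS(t')^{1/2}$. Choose $A$ large in terms of $\varepsilon$, rearrange and square to obtain (4.1). □

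Thus a region is undersampled when the average weight there is below $\bar\mu m/n$. For length bias and $m=n$, this corresponds to the boundary $x=\mu$ found by Richardson, Kazempour, and Bhattacharyya (1991). The theorem specifies how much undersampling can be made good by smoothness.

**COROLLARY 4.1.** Let $d=1$, $\beta>0$, $w(x)=x$, and $f_0(x)\propto x^{\alpha-1}e^{-x}$ or $f_0(x)\propto x^{\alpha-1}$ on $[0,1]$, with $\alpha\ge1$. As $n,m\to\infty$, the deficiency of $n$ length biased observations relative to $m$ unweighted ones tends to zero if and only if

$$n\big/m^{1+1/(2\beta+\alpha)}\to\infty.$$

*Proof.* Let $t\le1$. Every dyadic interval on which the average of $x$ is below $t$ lies in $[0,Ct]$. One such interval begins at zero and has length at least $t/2$. Hence $S(t)\asymp\min(t,1)^{2\beta+\alpha}$ for all $t>0$. The condition of Theorem 4.1 reduces to the one stated. Since it is unaffected by a constant factor in $n$, the enlargement by $1+\varepsilon$ may be omitted. □

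For $\beta=2$ and the shapes $\alpha=2$ and $4$ used in the simulations of the 1991 paper, the critical sample sizes on $[0,1]$ are $m^{7/6}$ and $m^{9/8}$.

The criterion also determines constants. Let $F_0$ be uniform on $[0,1]$, and let $w$ equal one and zero on alternate dyadic intervals of length $s\to0$. Then $\bar\mu\to1/2$, while $S(t)=s^{2\beta}/2$ for $0<t\le1/2$ and $S(t)=1$ for $t>1/2$. Replacement is possible exactly when $\limsup m/n\le1$ and $ms^{2\beta}\to0$. In that case nothing is lost to first order, although half of all lengths can never be observed.

## APPENDIX: PROOF OF LEMMA 3.2

The plan follows Nussbaum (1996): localize by a preliminary estimator, divide the experiment into small pieces, and couple their likelihood ratios. Since the measure is arbitrary, the coupling is obtained by the heat flow argument of Otto and Villani (2000), with a representation of the score like that of Bonis (2020). Throughout, $\gamma=d/(2\beta)<1$ and $\zeta=(2\beta-d)/10$.

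**LEMMA A.** Let $\nu$ be a measure of mass at most $M$, where $M\ge2$, on a cube of side $h$ in $\Omega$. Suppose that $v_1,\dots,v_p$ satisfy $|v_i|\le1$ $\nu$-almost everywhere and $\|v_i\|_\beta\le h^{-\beta}$. Then a Poisson process $N$ with intensity $\nu$ and a white noise $Z$ on $L^2(\nu)$ can be coupled so that, with $\tilde N=N-\nu$,

$$\max_iE(\tilde N(v_i)-Z(v_i))^2\le C\log^4M.$$

*Proof.* The couplings of the two random vectors form a compact convex set, on which the $p$ expectations are affine and continuous. By the minimax theorem, it suffices to bound their average under given probabilities $\pi_i$. Put $v=(\sqrt{\pi_i}\,v_i)_i$, $X=\tilde N(v)$ and $\Sigma=\nu(vv^T)$. It must be shown that the quadratic Wasserstein distance $\omega$ between $X$ and a centred normal vector with covariance $\Sigma$ is at most $C\log^2M$.

For $t>0$ put $\Gamma=\Sigma+tI$ and $\ell(x)=v(x)^T\Gamma^{-1}v(x)$. Then $\ell\le1/t$ almost everywhere. Taylor expansion on subcubes shows that, for $0<r\le1$, the values of $v$ on the cube lie within squared distance $r$ of a subspace of dimension at most $Cr^{-\gamma}$.

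Let $E_\lambda=\{\ell>\lambda\}$ and $\Sigma_\lambda=\nu(vv^T1_{E_\lambda})\le\Sigma$. The eigenvalues of $\Sigma_\lambda$ after the largest $Cr^{-\gamma}$ have sum at most $r\nu(E_\lambda)$. Hence

$$\lambda\nu(E_\lambda)\le\operatorname{tr}\{\Sigma_\lambda(\Sigma_\lambda+tI)^{-1}\}\le Cr^{-\gamma}+r\nu(E_\lambda)/t.$$

For $\lambda<1/t$, the choice $r=t\lambda/2$ gives $\nu(E_\lambda)\le Ct^{-\gamma}\lambda^{-1-\gamma}$. Integrating in $\lambda$, and also using $\ell\le1/t$ directly, one finds

$$\nu(\min(\ell,\ell^2))\le C\min(t^{-\gamma},t^{-1},Mt^{-2}).\tag{A.1}$$

Let $Y=X+\xi$, where $\xi$ is an independent centred normal vector with covariance $\Gamma$. Let $p_t$ be the density of $Y$, and let $S_t=\Sigma+\Gamma$ be its covariance. Define

$$s_t(y)=\nabla\log p_t(y)+S_t^{-1}y,\qquad J(t)=E|s_t(Y)|^2.$$

Put $z(x)=v(x)^T\Gamma^{-1}\xi$, a centred normal variable with variance $\ell(x)$. Since $\nabla\log p_t(Y)=-E(\Gamma^{-1}\xi\mid Y)$,

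$$s_t(Y)=S_t^{-1}E\{X-\nu(zv)\mid Y\}.$$

Let $A=\{\ell\le1\}$. For bounded $\Phi$, Mecke's formula for the Poisson process, followed by a shift of the normal law, gives

$$E\{\Phi(Y)\tilde N(v1_A)\}=\int_Av\,E\{\Phi(Y+v)-\Phi(Y)\}\,d\nu=E\Big\{\Phi(Y)\int_Av\,(e^{z-\ell/2}-1)\,d\nu\Big\}.$$

Consequently,

$$s_t(Y)=S_t^{-1}E\{\tilde N(v1_{A^c})+\nu(\psi v)\mid Y\},$$

where $\psi=e^{z-\ell/2}-1-z$ on $A$ and $\psi=-z$ elsewhere. On $A$ one has $E\psi^2=e^\ell-1-\ell\le\ell^2$, and elsewhere $E\psi^2=\ell$. Moreover,

$$S_t^{-2}\le t^{-1}\Gamma^{-1},\qquad|\Gamma^{-1/2}\nu(\psi v)|^2\le\nu(\psi^2),\qquad E|\Gamma^{-1/2}\tilde N(v1_{A^c})|^2=\nu(\ell1_{A^c}).$$

The middle inequality follows from the Schwarz inequality and $\Sigma\le\Gamma$. By (A.1),

$$J(t)\le4t^{-1}\nu(\min(\ell,\ell^2))\le C\min(t^{-1-\gamma},t^{-2},Mt^{-3}).\tag{A.2}$$

Let $\omega_t$ be the Wasserstein distance between $Y$ and a centred normal vector $Y'$ with covariance $S_t$. Both laws solve the heat equation, with velocity fields $(S_t^{-1}y-s_t(y))/2$ and $S_t^{-1}y/2$. The derivative formula for the Wasserstein distance (Villani, 2009, Theorem 23.9) states that, for almost every $t$ and an optimal coupling,

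$$(\omega_t^2)'=E\,(Y-Y')^T\{S_t^{-1}(Y-Y')-s_t(Y)\}.$$

The right side is at least $-\omega_tJ(t)^{1/2}$. The Gaussian transport and logarithmic Sobolev inequalities (see Otto and Villani, 2000) give $\omega_t\le\|S_t\|J(t)^{1/2}$, which tends to zero as $t\to\infty$ by (A.2). Therefore

$$\omega_0\le\tfrac12\int_0^\infty J(t)^{1/2}dt\le C\log M.$$

Write $X_c$ for the vector $X$ formed with intensity $c\nu$, and $G_c$ for a centred normal vector with covariance $c\Sigma$. All summands below are independent. The bound just proved, applied to $c\nu$, says that $\omega(X_c+G_c,G_{2c})\le C\log M$ for $c\le1$. Adding the same independent vector does not increase $\omega$. Thus successive members of the sequence

$$X_{1-2^{-i}}+G_{2^{-i}},\qquad i=0,\dots,\lceil\log_2M\rceil,$$

are within $C\log M$ of each other. The first is $G_1$. The last is within $\sqrt2$ of $X_1$, because $\operatorname{tr}\Sigma\le M$. □

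**LEMMA B.** Let $h$ be a power of $1/2$, and let $\nu$ give mass at most $h^{-2\beta}$ to each dyadic cube of side $h$. Fix $\theta_0\in\Theta$, and restrict the parameter to those $\theta\in\Theta$ for which $|\theta-\theta_0|\le h^{\beta-\zeta}$ $\nu$-almost everywhere. Then both deficiencies between $\mathcal P(\nu)$ and $\mathcal G(\nu)$ are at most $Ch^\zeta$.

*Proof.* Put $b=h^{\beta-\zeta}$. Divide the restriction of $\nu$ to each cube into $\lceil h^{-2\zeta}\rceil$ equal measures. Both experiments are equivalent to products over these pieces. Let $\nu'$ be one piece multiplied by $e^{\theta_0}$. Its mass is at most $Cb^{-2}$. With $g=\theta-\theta_0$ and $g'=2(e^{g/2}-1)$, the two likelihood ratios against $\theta_0$ are given, under $\theta_0$, by

$$\log\Lambda=\tilde N(g)-\nu'(e^g-1-g),\qquad\log\Lambda'=Z(g')-\nu'(g'^2)/2.$$

Here $|g-g'|\le Cb^2$ and $|e^g-1-g-g'^2/2|\le Cb^3$ almost everywhere. Apply Lemma A to the finitely many functions $g/((1+2L)b)$. This gives one coupling under which, for every admissible $\theta$,

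$$E\log^2(\Lambda/\Lambda')\le Cb^2\log^4(2/h).$$

For each $q>1$, both $E\Lambda^q=\exp\nu'(e^{qg}-1-q(e^g-1))$ and $E\Lambda'^q=\exp\{q(q-1)\nu'(g'^2)/2\}$ are at most $C_q$. Hölder's inequality, with $q$ sufficiently large, gives

$$E(\sqrt\Lambda-\sqrt{\Lambda'})^2\le E\big[(\Lambda+\Lambda')\min\{1,\log^2(\Lambda/\Lambda')\}\big]\le C_q\{b^2\log^4(2/h)\}^{1-1/q}\le Cb^2h^{-\zeta}.$$

Couple the pieces independently. The two products of likelihood ratios, used as densities on the common probability space, define experiments equivalent by sufficiency to $\mathcal P(\nu)$ and $\mathcal G(\nu)$. There are at most $2h^{-d-2\zeta}$ pieces, and squared Hellinger distance is subadditive over products. For each $\theta$, the squared distance between the two laws is thus at most $Ch^{2\beta-d-5\zeta}=Ch^{5\zeta}$. □

*Proof of Lemma 3.2.* Put $h_i=2^{-i}h$ and $U_0=U$. Define measures $\nu_i\le U_i$ and $U_{i+1}=U_i-\nu_i$ successively, working separately on each dyadic cube $Q$ of side $h_i$.

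If $U_i(Q)\le h_i^{-2\beta}$, let $\nu_i=U_i$ on $Q$. Otherwise, let $P$ be a vector of polynomials forming a basis of the polynomial subspace of $L^2(U_i|_Q)$. Among the measures on $Q$ of mass $h_i^{-2\beta}$ which are at most $U_i$, choose $\nu_i$ to maximize the determinant of $G=\nu_i(PP^T1_Q)$. The maximum exists by weak compactness of the densities. It is positive because a multiple of $U_i|_Q$ is admissible. The construction stops after finitely many steps, since $U$ is finite.

The following variation is that of Kiefer and Wolfowitz (1960). Let $\sigma$ be the normalized restriction of $U_{i+1}$ to a subset of $Q$ of positive measure. The measure $(1-s)\nu_i+sh_i^{-2\beta}\sigma$ on $Q$ is admissible for small $s>0$. Differentiating the log determinant at zero gives $\sigma(P^TG^{-1}P)\le Dh_i^{2\beta}$. Since the subset is arbitrary, for $U_{i+1}$-almost every $x\in Q$ and all polynomials $p$,

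$$p(x)^2\le Dh_i^{2\beta}\nu_i(p^21_Q).\tag{A.3}$$

Next, an estimator is constructed from $\mathcal P(\nu_i)$. On each cube take an orthonormal basis $p_l$ of the polynomials in $L^2(\nu_i|_Q)$, extended by zero. Split the process at random into $H=\lceil h_i^{-\zeta}\rceil$ independent processes of equal intensity. Each gives an unbiased estimate of $\nu_i(e^\theta p_l)$ with variance at most $He^L$. By the inequalities of Chebyshev and Hoeffding, the median of these estimates has error at most $2(He^L)^{1/2}$, except with probability at most $e^{-H/8}$. This accuracy holds for all cubes and all $l$ except with probability at most $Ch_i$. Choose $\hat\theta_i\in\Theta$ whose coefficients agree with all the medians to this accuracy, and choose it arbitrarily if there is none.

Outside the exceptional event, the projection of $g=e^\theta-e^{\hat\theta_i}$ onto the polynomials in $L^2(\nu_i|_Q)$ has norm at most $Ch_i^{-\zeta/2}$. A Taylor polynomial $p$ of $g$ satisfies $|g-p|\le Ch_i^\beta$ on $Q$. Since $\nu_i(Q)\le h_i^{-2\beta}$, the norm of $p$ is also at most $Ch_i^{-\zeta/2}$. By (A.3), provided that $h$ is sufficiently small,

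$$|\hat\theta_i-\theta|\le Ch_i^{\beta-\zeta/2}\le h_{i+1}^{\beta-\zeta}\quad U_{i+1}\text{-almost everywhere}.$$

Finally, consider the experiments

$$\mathcal F_i=\mathcal A\otimes\mathcal P(\nu_0)\otimes\cdots\otimes\mathcal P(\nu_{i-1})\otimes\mathcal G(\nu_i)\otimes\mathcal G(\nu_{i+1})\otimes\cdots.$$

The first is equivalent to $\mathcal A\otimes\mathcal G(U)$ and the last to $\mathcal A\otimes\mathcal P(U)$. The experiments $\mathcal F_i$ and $\mathcal F_{i+1}$ differ only in the factor belonging to $\nu_i$. An independent common factor supplies $\hat\theta$ when $i=0$, and $\hat\theta_{i-1}$ when $i\ge1$. Conditionally on this estimator, apply the kernels of Lemma B with $\theta_0$ equal to its value. Both deficiencies between $\mathcal F_i$ and $\mathcal F_{i+1}$ are then at most $C(h_i^\zeta+h_i)$. Summation proves the lemma with $a_0=\min(\zeta,1)$. □
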